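# One Gene Module Is Enough: Universal Dynamics in Neural ODEs with Unequal Decay Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretable neural ODEs for gene regulation route all interactions through a few sigmoid "modules", and the number of modules is commonly read as the latent dimension of the dynamics. This reading is correct when all genes decay at the same rate. We prove that it fails under any spread of decay rates, however small. Fix the decay rates and output weights of a network with a single logistic module. By choosing only the number of genes and the module's input weights and threshold, one can approximate every diffeomorphism of every closed manifold by the return map on an attracting invariant manifold. Every structurally stable diffeomorphism therefore occurs, up to conjugacy. We also determine, with the sharp leading constant, how many dimensions $l$ modules can occupy at a given resolution. Finally, if some genes are unmeasured, one module fits any finite-time perturbation screen to any accuracy, with almost any prescribed rank-one regulatory network on the measured genes.

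## 1. Introduction

Gene regulatory networks (GRNs) are often modeled through modules, which pool signals from upstream genes and drive groups of targets (Segal et al., 2005; Lopez et al., 2022). PerturbODE (Lin et al., 2025) turns this idea into a differential equation. Each module is one sigmoid unit, each gene decays at its own rate, and the GRN is the product of the output and input weight matrices. The model is fitted to cell populations measured at one time after transcription factor overexpression.

Much of its interpretation rests on the number of modules $l$. This number is the rank of the GRN and the dimension of the model's latent space. In related stochastic models it governs how many interventions are needed for identification (Zweig et al., 2025). Lin et al. select it by validation loss and attribute the best value partly to latent factors and partly to approximation power. This raises a basic question: what does having $l$ modules imply about the behavior of a cell?

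With a common decay rate the answer is simple. The dynamics collapse onto $l$ dimensions, and one module cannot even oscillate. Real transcripts have different half-lives, however, and PerturbODE learns one rate per gene. Genes driven by the same module then retain different averages of its past activity.

We show that this memory removes the restriction. Specifically, 1) one module realizes a $C^1$-dense set of diffeomorphisms of every closed manifold, using decay rates fixed in advance in an arbitrarily short interval; 2) at resolution $\varepsilon$, the attractor of an $l$-module network can occupy $(1+o(1))\,l\log(1/\varepsilon)/\log\rho$ dimensions and no more, where $\rho$ is an explicit function of the spread of the rates; and 3) one module, together with unmeasured genes, fits arbitrary endpoint data.

## 2. Related Work

**Universality of recurrent networks.** Continuous-time sigmoid networks approximate arbitrary trajectories on finite intervals (Funahashi & Nakamura, 1993) and realize arbitrary structurally stable dynamics (Vakulenko, 2000). These constructions use many nonlinear units. Our notion of realization follows that literature and work on parabolic equations (Fiedler & Poláčik, 1990). Maass et al. (2007) obtain universality from a single feedback channel, but its nonlinearity is an arbitrary function of many variables.

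**Low-rank dynamics.** With a common time constant, connectivity of rank $l$ gives $l$-dimensional autonomous dynamics (Mastrogiuseppe & Ostojic, 2018), and rank $l$ suffices to approximate $l$-dimensional systems (Beiran et al., 2021). External input can raise the dimension (Wan & Rosenbaum, 2025). Particular systems with one scalar nonlinearity, such as Chua's circuit, are chaotic (Matsumoto, 1984).

**Computing with one nonlinear node.** Time multiplexing lets one node act as a reservoir (Appeltant et al., 2011) or a deep network (Stelzer et al., 2021). Both use delay lines and an external clock, and the second also varies its feedback weights in time. We borrow the multiplexing idea. We also use the computation of weighted sums through firing times (Maass, 1997) and the description of relay systems by switching times (Tsypkin, 1984).

**Linear model reduction.** Rational approximation explains the rapid decay of Gramian eigenvalues (Penzl, 2000; Beckermann & Townsend, 2017). Our upper bound on dimension is of this type. The new part is that stable attractors of the nonlinear network attain it.

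**Key Limitations.** The universality results above need many nonlinear units, a freely chosen nonlinearity, or external timing. To our knowledge, none applies to an autonomous system whose only nonlinearity is one fixed sigmoid.

## 3. Methods

### 3.1 Module networks under shift interventions

Let $\sigma$ be the logistic function. A network with $d$ genes and $l$ modules is

$$\dot x=A\,\sigma(Bx-\beta)-Wx+\gamma+c, \tag{1}$$

where $A\in\mathbb R^{d\times l}$, $B\in\mathbb R^{l\times d}$ and $W=\operatorname{diag}(w_1,\dots,w_d)$ with $w_i>0$. The vector $c$ is a shift intervention, and the GRN is $G=AB$.

This is the model of Lin et al., with their activation slopes absorbed into $B$ and $\beta$, and with a basal rate $\gamma$ added. We need $\gamma\ne0$ only in Section 5. With one module and $\gamma=c=0$, the network is

$$\dot x_i=a_i\,\sigma(b\cdot x-\beta)-w_ix_i,\qquad i=1,\dots,d. \tag{2}$$

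A sequence $w_1,w_2,\dots$ is *admissible* if its terms are distinct and lie in an interval $[w_-,w_+]\subset(0,\infty)$.

### 3.2 Realizing a dynamical system

Let $\hat g$ be a $C^1$ diffeomorphism of a closed smooth manifold $N$, not necessarily connected. A flow on $\mathbb R^d$ *realizes* $\hat g$ if there is a $C^1$ embedding $\Phi:N\to\mathbb R^d$, nowhere tangent to the flow, such that:

1. Every orbit from $\Phi(N)$ returns to $\Phi(N)$, and the first return map is $\Phi\hat g\Phi^{-1}$.
2. The union of these orbits, a compact invariant manifold of dimension $\dim N+1$, is asymptotically stable.

### 3.3 Effective dimension

For a bounded set $X\subset\mathbb R^d$, let $\dim_\varepsilon X$ be the least dimension of an affine subspace within Euclidean distance $\varepsilon$ of every point of $X$. The global attractor of (1) is the union of the trajectories that are bounded for all $t\in\mathbb R$.

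Let $\Delta(l,\kappa,\varepsilon)$ be the largest $\dim_\varepsilon$ of the global attractor among networks with $l$ modules, rates in $[1,\kappa]$, and operator norm $\|A\|\le1$. The number of genes and the other parameters are unrestricted.

### 3.4 Computing with switching times

A steep module is essentially on or off. Its input is then a signed sum of copies of one response function $K$, one for each past switch. Unequal decay rates let us approximate any desired $K$.

We make the module generate a periodic pattern in which different pairs of switches are separated by different lags. The shape of $K$ near one lag then controls the influence of one switch on one later switch. Small delays of the switches store real numbers, and each period applies the target map to them once.

## 4. Results: Long-Term Dynamics

**One module is dynamically universal.**

**Theorem 4.1.** *Fix an admissible sequence $(w_i)$ and nonzero numbers $(a_i)$. Let $g$ be a $C^1$ diffeomorphism of a closed smooth manifold $N$, and let $\mathcal U$ be a $C^1$ neighborhood of $g$. For every sufficiently large $d$ there are $b\in\mathbb R^d$ and $\beta\in\mathbb R$ such that (2) realizes some $\hat g\in\mathcal U$.*

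The proof is in Appendix A.2. If $g$ is structurally stable, we may choose $\mathcal U$ so that $\hat g$ is topologically conjugate to $g$. Thus one module supports the suspension of a hyperbolic automorphism of a torus of any dimension $\ge2$. Taking $N$ finite and $g$ the identity gives arbitrarily many coexisting stable limit cycles.

The choice $a_i=w_i$ gives $w_i^{-1}\dot x_i=-x_i+\sigma(b\cdot x-\beta)$. This is a rank-one rate network whose units all receive the same input and stay in $[0,1]$ on the attractor. The theorem applies even if their time constants agree to within one percent.

**Resolution and half-life spread determine the dimension per module.** For $\kappa>1$ put

$$\log\rho(\kappa)=\pi\,\frac{\mathsf K(1/\kappa)}{\mathsf K\big(\sqrt{1-\kappa^{-2}}\big)},$$

where $\mathsf K$ is the complete elliptic integral of the first kind as a function of the modulus. As $\kappa\to\infty$, we have $1/\log\rho\sim(2/\pi^2)\log(4\kappa)$.

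**Theorem 4.2.** *For all $l,n\ge1$ and $\kappa>1$,*

$$\Delta(l,\kappa,\varepsilon)\le ln\quad\text{if }\ \varepsilon\ge4l(n+1)\rho^{-n},$$

$$\Delta(l,\kappa,\varepsilon)\ge l(n+1)\quad\text{if }\ \varepsilon\le\frac{\rho^{-n}}{16\kappa(n+1)^{3/2}}.$$

*Hence, for fixed $l$ and $\kappa$,*

$$\Delta(l,\kappa,\varepsilon)=(1+o(1))\,\frac{l\,\log(1/\varepsilon)}{\log\rho(\kappa)}\qquad(\varepsilon\to0).$$

*The lower bound is attained on an asymptotically stable invariant $l$-torus, which is a limit cycle when $l=1$.*

The proof is in Appendix A.3. The theorem also gives the cost of universality. The high-dimensional attractors of Theorem 4.1 must be exponentially thin in most directions, relative to $|a|$.

## 5. Results: Perturbation Response

Screens usually model a subset of the genome; Lin et al. use 812 genes. Suppose that $d$ genes are measured, and that any others start from a fixed state and are not perturbed.

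**One module fits every finite-time screen.**

**Theorem 5.1.** *Fix $T>0$, a diagonal matrix $W$ with $d$ distinct positive entries, and $a,b\in\mathbb R^d$ with no zero entries. Let $c_0,\dots,c_R\in\mathbb R^d$ be shifts for which the numbers $b\cdot W^{-1}c_r$ are distinct. Let $\mathcal K\subset\mathbb R^d$ be compact, let $\Phi_0,\dots,\Phi_R:\mathcal K\to\mathbb R^d$ be continuous, and let $\varepsilon>0$.*

*Then there is a one-module network (1), with finitely many unmeasured genes whose rates come from any given admissible sequence, such that:*

1. *On the measured genes, the decay matrix is $W$ and the GRN is a positive multiple of $ab^\top$.*
2. *For every $r$ and every measured initial state $x_0\in\mathcal K$, the measured state at time $T$ under $c_r$ is within $\varepsilon$ of $\Phi_r(x_0)$.*

The proof is in Appendix A.4. For distinct shifts, the condition on $b$ excludes only finitely many hyperplanes.

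**Corollary 5.2.** *In the same setting, let the control distribution be atomless with compact support, and let $\nu_0,\dots,\nu_R$ have finite second moments. Such a network can predict every $\nu_r$ to within $\varepsilon$ in Wasserstein-2 distance.*

*Proof.* An atomless law can be pushed onto $\nu_r$ by a measurable map, which is square integrable. Approximate this map in $L^2$ by a continuous one and apply Theorem 5.1. ∎

Replacing $a$ by $-a$ reverses the sign of every measured edge and leaves the conclusion intact. So when unmeasured genes and weights are unrestricted, a small endpoint loss certifies neither the number of modules nor the sign of an edge.

## 6. Discussion

### 6.1 What the number of modules does constrain

Three elementary facts show why our hypotheses are needed.

**Equal rates.** If $W=wI$, the global attractor lies in $w^{-1}(\gamma+c)+\operatorname{im}A$. For $l=1$, the quantity $b\cdot x$ solves a scalar autonomous equation, so every trajectory converges.

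**Steady states.** Equilibria lie in $W^{-1}(\gamma+c)+\operatorname{im}W^{-1}A$. For $l=1$ they correspond to roots of $z=m\sigma(z)+m'$ for constants $m,m'$, and Rolle's theorem allows at most three. Thus Theorem 5.1 has no steady-state analogue. Flows with more than three equilibria cannot occur, which is why Theorem 4.1 concerns return maps.

**Gain.** Let $A_j$ and $B_j$ be the output and input weights of module $j$. The trace of the Jacobian on any $k$-plane is at most $-k\min_iw_i+\frac14\sum_j|A_j||B_j|$. A closed invariant $k$-manifold cannot lose volume, so $\sum_j|A_j||B_j|\ge4k\min_iw_i$. Universality therefore requires unbounded gain.

### 6.2 Scope

Our constructions use large, finely tuned weights, and the attraction in Theorem 4.1 is local. We do not bound the number of genes required. We also do not claim that cells or training algorithms find these networks.

## 7. Conclusion

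Once half-lives differ, one sigmoid module can produce every structurally stable return map and, with unmeasured genes, every finite-time perturbation response. The number of modules regains its meaning at steady state or at finite resolution. In the second case, Theorem 4.2 gives the exact asymptotic conversion from modules to dimensions.

## Impact Statement

This work is theoretical. It suggests that biological conclusions drawn from fitted modules should be accompanied by weight bounds or by evidence of stationarity.

## A. Appendix

> **Notation.** We write $\mathbf 1$ for the all-ones vector, $\mu=w_-/2$, and $\|K\|_*=\sup_{t\ge0}e^{\mu t}(|K(t)|+|K'(t)|)$. Products of normed spaces carry the maximum norm.

### A.1 Two Lemmas

The first lemma is a Müntz-type density statement. The second is the classical graph transform (Hirsch et al., 1977), in a form whose constants do not depend on the fiber.

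**Lemma A.1.** *Every $K_0\in C_c^\infty((0,\infty))$ is a $\|\cdot\|_*$-limit of finite sums $K=\sum_ik_ie^{-w_it}$ with $K(0)=K'(0)=0$. In particular, such sums are dense in $L^1(0,T)$.*

*Proof.* Suppose a finite signed measure on $[0,\infty)$ annihilates every $e^{(\mu-w_i)t}$. Its Laplace transform has zeros accumulating inside the right half-plane, so the measure is zero. These functions therefore span a dense subspace of $C_0[0,\infty)$.

Approximate $e^{\mu t}K_0'$ in this space and integrate from infinity. The resulting $K(0)$ and $K'(0)$ are small. Remove them by subtracting a small combination of $e^{-w_1t}$ and $e^{-w_2t}$. ∎

**Lemma A.2.** *Let $g$ be a smooth diffeomorphism of a closed submanifold $N\subset\mathbb R^n$, let $\mathcal U$ be a $C^1$ neighborhood of $g$, and let $C\ge1$. There is $\epsilon\in(0,1)$ with the following property.*

*Let $\mathcal D$ be a compact convex body in any finite-dimensional normed space, and let $\mathcal F=(f,h):N\times\mathcal D\to N\times\mathcal D$ be smooth. Suppose that every $f(\cdot,y)$ is within $\epsilon$ of $g$ in $C^1$, that $\|\partial_yf\|\le C$, and that $\|Dh\|\le\epsilon$.*

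*Then there is a $C^1$ map $\varphi:N\to\mathcal D$ with invariant graph, such that $\hat g=f(\cdot,\varphi(\cdot))$ is a diffeomorphism in $\mathcal U$ and*

$$\|y'-\varphi(p')\|\le\tfrac12\|y-\varphi(p)\|\quad\text{whenever }(p',y')=\mathcal F(p,y).$$

*Proof.* Shrink $\mathcal U$ so that it consists of diffeomorphisms whose inverses have derivative at most $C_1\ge1$. Put $\eta=C_1\epsilon$. For small $\epsilon$ and $\|D\varphi\|\le\eta$, the map $f_\varphi=f(\cdot,\varphi(\cdot))$ lies in $\mathcal U$. Define $\mathcal T\varphi=h(\cdot,\varphi(\cdot))\circ f_\varphi^{-1}$. Then $\|D\mathcal T\varphi\|\le\eta$.

Moving along the segment from $\varphi(p)$ to $y$ gives

$$\|y'-\mathcal T\varphi(p')\|\le(\epsilon+\eta C)\,\|y-\varphi(p)\|.$$

Choose $\epsilon$ so that also $C_1^2(\epsilon+\eta C)\le\frac12$. Then $\mathcal T$ is a contraction in the supremum norm.

Differentiate $\mathcal T\varphi\circ f_\varphi=h(\cdot,\varphi(\cdot))$ twice. The derivative $D^2\varphi$ appears only in $\partial_yh\,D^2\varphi$ and $D\mathcal T\varphi\,\partial_yf\,D^2\varphi$. Hence $\|D^2\mathcal T\varphi\|\le\frac12\|D^2\varphi\|+C_{\mathcal F}$ for a constant depending on $\mathcal F$.

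The iterates of a constant map thus converge uniformly with bounded second derivatives, and so converge in $C^1$. Their limit has the stated properties. ∎

### A.2 Universality Proof

We prove Theorem 4.1. After rescaling the genes we may assume $a_i=w_i$. By density we may assume that $g$ is smooth.

**Step 1: A program acting on delays.** Embed $N$ in $\mathbb R^n$. Let $\pi$ be the nearest-point projection on a closed tube $U$ around $N$, thin enough that $\|D\pi\|\le2$. Put $\bar g=g\circ\pi$ and $C=2\sup_U\|D\bar g\|+4$, and take $\epsilon$ from Lemma A.2. Fix $q=\epsilon/4$ and any period $P$ with

$$e^{-\mu P/2}\le q/2. \tag{3}$$

Choose a small $r_*>0$, and then a polynomial map $\tilde g$ that is $C^1$-close to $\bar g$ on $U$. Since $\pi\circ\bar g=\bar g$, we can arrange the following for $\bar p\in N$, $|\nu|\le r_*$ and $p'=\tilde g(\bar p+\nu)$.

> **(P)** As a function of $\bar p$, the point $\pi(p')$ is within $\epsilon/2$ of $g$ in $C^1$. Its derivative in $\nu$ has norm at most $C-1$. The vector $p'-\pi(p')$ has length at most $r_*/2$ and derivative of norm at most $\epsilon/2$.

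Every polynomial is a sum of polynomials in single linear forms. After cutting off and rescaling these, we have on $U$

$$\tilde g(p)=\sum_{i=1}^Lv_i\,\xi_i(\ell_i\cdot p),\qquad v_i,\ell_i\in\mathbb R^n,\quad\xi_i\in C_c^\infty(\mathbb R),\quad|\xi_i'|\le\tfrac13.$$

Take any even $M\ge2L+n+2$. Given $\theta_0=0$ and the *registers* $p=(\theta_{-n},\dots,\theta_{-1})$, define in order:

- $\theta_1=\theta_0$;
- $\theta_{1+i}=\ell_i\cdot p$ for $1\le i\le L$;
- $\theta_{1+L+i}=\xi_i(\theta_{1+i})$ for $1\le i\le L$;
- $\theta_j=\theta_0$ for $2L+1<j<M-n$;
- $(\theta_{M-n},\dots,\theta_{M-1})=\sum_iv_i\theta_{1+L+i}=\tilde g(p)$;
- $\theta_M=\theta_1$.

Write $S(p)=(\theta_1,\dots,\theta_M)$. Each rule says that $\theta_j$ is the zero of

$$v\longmapsto v-\sum_mc_{jm}\theta_m+\sum_mF_{jm}(v-\theta_m), \tag{4}$$

where the sums run over $j-M<m<j$. Here $\sum_mc_{jm}=1$, and for each $j$ at most one $F_{jm}\in C_c^\infty(\mathbb R)$ is nonzero, with $|F_{jm}'|\le\frac12$.

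To see this for a linear rule with $j<M$, adjust $c_{j0}$, which is harmless because $\theta_0=0$. For $j=M$, take $c_{M1}=1$. For a nonlinear rule, take $c_{j0}=1$ and define $F$ by $F(\xi_i(x)-x)=-\xi_i(x)$. In every case (4) has slope at least $\frac12$.

Let $\Theta-1\ge0$ bound all coordinates of $p$ and $S(p)$ on $U$.

**Step 2: A response function that runs the program.** Choose $0=\tau_0<\dots<\tau_{M-1}<P$. Extend by $\tau_{j+M}=\tau_j+P$, and put $s_j=(-1)^j$. We require two conditions, which hold on an open dense set of patterns:

1. The differences $\tau_j-\tau_m$, for $0\le j\ne m<M$, are distinct modulo $P$.
2. $\sum_{m=0}^{M-1}s_me^{-2\pi\mathrm ik\tau_m/P}\ne0$ for $1\le k\le M/2$.

The function $Z(t)=\pm\prod_{j=0}^{M-1}\sin(\pi(t-\tau_j)/P)$ is a $P$-periodic trigonometric polynomial of degree $M/2$. Its zeros are the $\tau_j$, and we choose the sign so that $s_jZ'(\tau_j)>0$.

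By condition 2, we can divide Fourier coefficients to obtain a real trigonometric polynomial $Q$ and a constant $\beta$ with $Z(t)=\sum_{m=0}^{M-1}s_mQ(t-\tau_m)-\beta$. Take $\chi\in C_c^\infty((P/2,5P/2))$ with $\sum_k\chi(t+kP)=1$, and put $K_a=\chi Q$. Then

$$\sum_{m\in\mathbb Z}s_mK_a(t-\tau_m)-\beta=Z(t).$$

Call the numbers $\tau_j-\tau_m$ *lags*, and let $4r_0$ be the least distance between distinct lags. For a small $r_1<r_0/2$, choose smooth functions $\omega$ and $H$ such that:

- $\omega(v)=0$ for $|v|\le r_1$, $\omega(v)=v$ for $|v|\ge2r_1$, and $\omega(v)$ always lies between $0$ and $v$;
- $H(v)=v$ for $|v|\le2r_1$, $vH(v)\ge0$ everywhere, and $H$ is supported in $(-r_0,r_0)$.

For every lag $\ell$ and $|v|\le r_0$, set $\psi(\ell+v)=\ell+\omega(v)$. Elsewhere set $\psi(t)=t$. For small $\alpha,\delta>0$, define

$$K_0(t)=K_a(\psi(t))+\alpha\sum_{j=1}^M\ \sum_{j-M<m<j}s_js_m\Big[c_{jm}H(t-\tau_j+\tau_m)+\delta F_{jm}\Big(\frac{t-\tau_j+\tau_m}{\delta}\Big)\Big].$$

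Then $K_0\in C_c^\infty((0,3P))$.

First omit the terms $F_{jm}$, and let $Z_1(t)$ be the resulting sum $\sum_{m\in\mathbb Z}s_mK_0(t-\tau_m)-\beta$. By condition 1, each lag in $(0,P)$ belongs to just one pair $(j,m)$, up to shifting both indices by $M$. Since $\sum_mc_{jm}=1$, for $|v|\le r_0$ we obtain

$$s_jZ_1(\tau_j+v)=s_jZ(\tau_j+\omega(v))+\alpha H(v).$$

For $v\ne0$ this has the sign of $v$. Outside these windows, $Z_1$ tends uniformly to $Z$ as first $r_1$ and then $\alpha$ become small. Fix them so that $Z_1$ has the same sign as $Z$ everywhere.

Now displace the switches to $t_m=\tau_m+\delta\theta_m$. For $m<0$, define the *age* $k(m)=\lceil|m|/M\rceil$. Let $J\ge4$, and call old delays $(\theta_m)_{-JM\le m<0}$ *allowed* if $p\in U$ and $|\theta_m|\le\Theta+k(m)$.

Require $\delta(\Theta+4)<r_1/2$ and $\delta\operatorname{supp}F_{jm}\subset(-r_0,r_0)$. An allowed switch of age $k$ then satisfies $t_m\le-\frac34(k-1)P$. In particular, ages above four contribute nothing through $K_0$ at positive times.

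Take the new delays to be $S(p)$, and consider

$$z^0(t)=\sum_{m=-JM}^Ms_mK_0(t-t_m)-\beta\quad\text{on }I=[\tau_1/2,\ P+3\tau_1/4].$$

Let $1\le j\le M$ and $|\delta v|\le r_1/2$. The function $\psi$ is constant near each lag, so the terms $K_a\circ\psi$, together with $-\beta$, sum to $Z(\tau_j)=0$. Therefore

$$z^0(\tau_j+\delta v)=\alpha\delta s_j\Big[v-\sum_mc_{jm}\theta_m+\sum_mF_{jm}(v-\theta_m)\Big]. \tag{5}$$

By (4), the only zero in this window is $t_j$, and it is simple. On the rest of $I$, we have $z^0=Z_1+O(\delta)$, and $Z_1$ is bounded away from zero.

Fix $\delta$ small. Then, for all $J$ and all allowed old delays, $z^0$ starts positive on $I$ and has exactly the simple zeros $t_1,\dots,t_M$.

**Step 3: Replacing the response function by genes.** By Lemma A.1, choose $K(t)=-\sum_{i\le d}b_ie^{-w_it}$ close to $K_0$, with $K(0)=K'(0)=0$. Thus

$$b\cdot\mathbf 1=b\cdot W\mathbf 1=0.$$

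Any larger $d$ is also permitted, by adding zero coefficients. Extended by zero to $t<0$, the function $K$ is $C^1$.

Consider the relay system $\dot x=W(u\mathbf 1-x)$, where $z=b\cdot x-\beta$ and $u=1$ or $0$ according as $z>0$ or $z<0$. Start it at time $\tau_*=\tau_1/2$ from

$$x=\iota(\theta)+e,\qquad\iota(\theta)=\mathbf 1-\sum_{m=-JM}^0s_me^{-W(\tau_*-t_m)}\mathbf 1. \tag{6}$$

Here $\theta$ is allowed and $e\in\mathbb R^d$ satisfies $|e|\le1/\Lambda$, for a large $\Lambda$ to be chosen.

The vector $x-u\mathbf 1$ decays under $e^{-Wt}$ and jumps by $-s_m\mathbf 1$ at switch $m$. So if the new switches occur at $t_1,\dots,t_M$, then

$$z(t)=\sum_{m=-JM}^Ms_mK(t-t_m)-\beta+b\cdot e^{-W(t-\tau_*)}e.$$

The equations $z(t_j)=0$ for the new delays form a triangular system. For $K=K_0$ and $e=0$, it is given by (5). That system involves the old delays only through $p$, and its Jacobian has diagonal entries of modulus at least $\alpha\delta/2$.

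The remainder, and its derivatives in the new delays, are $O(\|K-K_0\|_*+|b||e|)$. Its derivative in an old delay of age $k$ is $O(\|K-K_0\|_*e^{-\mu Pk/2})$. Its derivative in $e$ is $O(|b|)$. All implied constants are independent of $J$ and $d$.

Let $\epsilon_1>0$. Choose $K$ close enough to $K_0$, and then $\Lambda$ large enough, both independently of $J$. The implicit function theorem, applied uniformly over the compact set $U$, gives a smooth solution

$$(\theta_1,\dots,\theta_M)=S(p)+E,$$

with

$$|E|\le\epsilon_1,\qquad\|\partial_pE\|\le\epsilon_1,\qquad|\partial_{\theta_m}E|\le\epsilon_1e^{-\mu Pk(m)/2},\qquad\|\partial_eE\|\le\epsilon_1\Lambda. \tag{7}$$

The third bound concerns the old delays other than the registers.

The resulting $z$ is uniformly $C^1$-close to $z^0$ on $I$. It therefore has exactly these $M$ zeros, all simple and with the correct signs on either side. So we have found the actual relay trajectory.

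**Step 4: Replacing the relay by a sigmoid.** Let $R(x)$ be the state of the relay system at time $\tau_*$ after its $M$-th switch. Define $R_\lambda(x)$ in the same way for

$$\dot x=W(\sigma(\lambda z)\mathbf 1-x), \tag{8}$$

using the $M$-th zero of $z$. Equation (8) is the network (2) with parameters $\lambda b$ and $\lambda\beta$.

We claim that, for fixed $J$, we have $R_\lambda\to R$ in $C^1$ on the compact set of states (6) as $\lambda\to\infty$.

In both systems $\dot z=-b\cdot Wx$. By compactness there is $z_0>0$ such that the relay trajectories meet the slab $|z|\le z_0$ only while crossing it, with $|\dot z|$ bounded below. Outside the slab, the vector fields converge in $C^1$. Inside it, use $z$ as the independent variable:

$$\frac{dx}{dz}=\frac{W(\sigma(\lambda z)\mathbf 1-x)}{-b\cdot Wx},\qquad\frac{dt}{dz}=\frac1{-b\cdot Wx}.$$

Near the trajectories, these right-hand sides and their first two $x$-derivatives are bounded independently of $\lambda$. They converge for every $z\ne0$. Dominated convergence and Gronwall's inequality give $C^1$ convergence of the passage maps and passage times between the levels $-z_0$, $0$ and $z_0$. Composing finitely many such maps proves the claim.

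**Step 5: An invariant graph.** Write the registers as $p=\bar p+\nu$, with $\bar p\in N$ and $\nu\in\mathbb R^n$. Let $y=(\nu,\theta^\circ,e)$, where $\theta^\circ$ lists the other old delays. Define

$$\mathcal D=\{|\nu|\le r_*,\ \ |\theta^\circ_m|\le\Theta+k(m),\ \ |e|\le1/\Lambda\},$$

$$\|y\|=\max\Big\{|\nu|,\ \ \zeta\max_mq^{k(m)}|\theta_m^\circ|,\ \ \Lambda|e|\Big\},$$

where $\zeta>0$ is fixed with $8\zeta(1+\sup_U\|DS\|)\le\epsilon$.

Let $X(\bar p,y)$ be the state (6), and write $x=X(\bar p,y)$. Compute the new relay delays as in Step 3, and set

$$\theta_m'=\theta_{m+M}-\theta_M\qquad(-JM\le m<0).$$

Let $p'$ be the registers of $\theta'$. Put $\bar p'=\pi(p')$, $\nu'=p'-\bar p'$, and

$$e'=e^{-Wt_M}e-\sum_{k(m)=J}s_me^{-W(t_M+\tau_*-t_m)}\mathbf 1+R_\lambda(x)-R(x). \tag{9}$$

This defines a smooth map $\mathcal F(\bar p,y)=(\bar p',y')$. The explicit relay solution is

$$R(x)=\mathbf 1-\sum_{m=-JM}^Ms_me^{-W(t_M+\tau_*-t_m)}\mathbf 1+e^{-Wt_M}e,$$

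and comparing it with (9) gives

$$X\circ\mathcal F=R_\lambda\circ X. \tag{10}$$

We now check the hypotheses of Lemma A.2. The remaining parameters are chosen in the order $\epsilon_1$, $K$, $\Lambda$, $J$, $\lambda$. By (3) and (7), $\|DE\|\le(M/\zeta+3)\epsilon_1$ in the chosen norm. This is as small as we wish, uniformly in $J$. Note also that $\theta_M=E_M$.

*Registers.* The vector $p'$ differs from $\tilde g(\bar p+\nu)$ by a $C^1$-small function. So (P) gives the required bounds on $\bar p'$ and $\nu'$.

*Other delays.* The inequalities defining $\mathcal D$ are preserved once $|E|\le\frac12$. An entry that was just computed, or was just a register, has weighted derivative at most $\epsilon/2+2\|DE\|$, by the choice of $\zeta$. Every other entry ages by one, so its weighted derivative is at most $q+\|DE\|$. Both bounds are at most $\epsilon$ for small $\epsilon_1$.

*The vector $e'$.* In the weighted norm, the first term of (9) has size at most $q$ and derivative at most $q+w_+\delta\|DE\|$. The sum in (9) has size and derivative $O(q^{-J}e^{-\mu PJ})$, with a constant independent of $J$. By (3) this tends to zero, so we fix $J$ large. The last term is $C^1$-small for large $\lambda$, by Step 4. Hence $\Lambda|e'|\le\frac12$, and the derivative of $e'$ has norm at most $\epsilon$.

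Lemma A.2 now provides $\varphi$ and $\hat g\in\mathcal U$.

**Step 6: Returning to gene space.** Put $\Phi(\bar p)=X(\bar p,\varphi(\bar p))$. By (10), $R_\lambda\circ\Phi=\Phi\circ\hat g$.

The next $M$ relay switching times are smooth functions of the state $x$ alone, and they determine $\bar p'$. Thus $\hat g=\Pi\circ\Phi$ for a smooth map $\Pi$ defined near $\Phi(N)$. Since $\hat g$ is a diffeomorphism, $\Phi$ is an embedding.

Every point of $\Phi(N)$ is an image under $R_\lambda$. It therefore lies exactly time $\tau_*$ after a simple zero of $z$, which shows that the flow is nowhere tangent to $\Phi(N)$. That zero begins a gap between zeros whose length is close to $\tau_1$.

Along an orbit, the gap lengths are within $r_0$ of the numbers $\tau_{j+1}-\tau_j$. By condition 1, the $M$ values in one period differ from each other by at least $4r_0$. So an orbit meets $\Phi(N)$ only once per cycle, and $R_\lambda$ is the first return map.

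Finally, $\Lambda|e|\le\frac12$ on the invariant graph. Any state at distance $\eta<1/(2\Lambda)$ from $\Phi(\bar p)$ is therefore of the form $X(\bar p,y)$ with $\|y-\varphi(\bar p)\|=\Lambda\eta$, obtained by changing only $e$. By Lemma A.2 and (10), its $k$-th iterate under $R_\lambda$ is within $O(2^{-k}\eta)$ of $\Phi(N)$. The return times are bounded, so the invariant manifold of the flow is asymptotically stable. ∎

### A.3 Effective Dimension Proof

We first record a consequence of the construction.

**Lemma A.3.** *Fix $(w_i)$ and $(a_i)$ as in Theorem 4.1, an integer $m\ge1$, and $\eta>0$. Let*

$$\mathcal R_m=\Big\{\Big(a_i\int_0^\infty e^{-w_is}u(s)\,ds\Big)_{i\le m}:\ u\text{ measurable},\ 0\le u\le1\Big\}.$$

*Some network (2) has an asymptotically stable periodic orbit whose projection onto the first $m$ genes passes within $\eta$ of every point of $\mathcal R_m$.*

*Proof.* Choose a finite $\eta/4$-net of $\mathcal R_m$. Step functions with values in $\{0,1\}$ are weak-$*$ dense among the inputs, and the distant past has a uniformly small effect. So each net point is reached to within $\eta/4$ at the end of a finite on–off word, whatever precedes that word.

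Concatenate the words into a periodic waveform. Pad it so that (3) holds and there are at least four switches per period. Move the switches slightly so that conditions 1 and 2 of Step 2 hold.

Apply Appendix A.2 to this pattern, with $N=\{0\}\subset\mathbb R$, $L=0$ and $d\ge m$. We obtain a stable periodic orbit. For small $\delta$ and large $\lambda$, its period is close to $P$, and its module activity is arbitrarily close to the waveform in $L^1$ over two periods. The claim follows. ∎

For $\omega_1,\dots,\omega_n\in[1,\kappa]$, put $\mathcal B(p)=\prod_k(p-\omega_k)/(p+\omega_k)$. Let $m_n$ be the minimum of $\max_{[1,\kappa]}|\mathcal B|$ over these choices. We use the classical bounds

$$\rho^{-n}\le m_n\le2\rho^{-n}. \tag{11}$$

Indeed, $m_n^2$ is the Zolotarev number of the intervals $[1,\kappa]$ and $[-\kappa,-1]$, which lies between $\rho^{-2n}$ and $4\rho^{-2n}$ (Gonchar, 1969; Beckermann & Townsend, 2017, Section 3).

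**Upper bound in Theorem 4.2.** Take an optimal $\mathcal B$. For $w\in[1,\kappa]$, let $r_w$ be the function with Laplace transform $\mathcal B(w)\mathcal B(p)/(p+w)$. Since $\mathcal B(-w)=1/\mathcal B(w)$, partial fractions give

$$e^{-ws}=\sum_{k=1}^nc_k(w)\chi_k(s)+r_w(s),$$

where the exponential polynomials $\chi_k$ do not depend on $w$. If $\mathcal B(w)=0$, the same identity holds with $r_w=0$.

On the imaginary axis, $|\mathcal B|=1$ and $|\mathcal B'|\le2n$. Plancherel's theorem gives $\|r_w\|_2\le m_n/\sqrt2$ and $\|sr_w\|_2\le(2n+1)m_n/\sqrt2$. By Cauchy–Schwarz,

$$\|r_w\|_1\le\|(1+s)r_w\|_2\le2(n+1)m_n.$$

Every point of the global attractor has the form

$$W^{-1}(\gamma+c)+\sum_{j=1}^l\int_0^\infty e^{-Ws}A_j\,u_j(s)\,ds,\qquad0\le u_j\le1.$$

Since $|A_j|\le1$, this point is within $2l(n+1)m_n$ of the affine space through $W^{-1}(\gamma+c)$ spanned by the $ln$ vectors $(A_{ij}c_k(w_i))_i$. Now apply (11).

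**Lower bound in Theorem 4.2.** Choose $\omega_0,\dots,\omega_n\in[1,\kappa]$ to maximize $\prod_{i<k}|\omega_i-\omega_k|/(\omega_i+\omega_k)$. Maximality in each variable gives

$$\prod_{k\ne i}\frac{|\omega_i-\omega_k|}{\omega_i+\omega_k}\ge m_n\quad\text{for every }i.$$

Let $\mathcal C=(1/(\omega_i+\omega_k))_{i,k}$ be the Gram matrix of the functions $e^{-\omega_is}$. Cauchy's determinant formula yields

$$(\mathcal C^{-1})_{ii}=2\omega_i\prod_{k\ne i}\Big(\frac{\omega_i+\omega_k}{\omega_i-\omega_k}\Big)^2\le\frac{2\kappa}{m_n^2}.$$

Given $v\in\mathbb R^{n+1}$, let $f$ be the element of the span of these functions with $\int_0^\infty e^{-\omega_is}f\,ds=v_i$ for all $i$. Then

$$\|f\|_2^2=v^\top\mathcal C^{-1}v\le2\kappa(n+1)|v|^2/m_n^2.$$

The span has an orthonormal basis with Laplace transforms $\frac{\sqrt{2\omega_i}}{p+\omega_i}\prod_{k<i}\frac{p-\omega_k}{p+\omega_k}$, whose values at $s=0$ are $\sqrt{2\omega_i}$. Applying Cauchy–Schwarz to the translates of $f$ gives $\|f\|_\infty^2\le2\kappa(n+1)\|f\|_2^2$. Hence $u=\frac12+f$ takes values in $[0,1]$ whenever $|v|\le m_n/(4\kappa(n+1))$.

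Give the first $n+1$ genes the rates $\omega_i$ and output weights $1/(2\sqrt{n+1})$. Extend these to an admissible sequence in $[1,\kappa]$ and nonzero weights with $\sum_ia_i^2\le1$. Then $\mathcal R_{n+1}$ contains a ball of radius

$$r=\frac{m_n}{8\kappa(n+1)^{3/2}}.$$

Apply Lemma A.3 with $\eta=r/(4\sqrt l)$, and take $l$ uncoupled copies of the resulting network. The combined network has $\|A\|\le1$ and an asymptotically stable invariant $l$-torus. The projection of this torus to $\mathbb R^{l(n+1)}$ passes within $r/4$ of every point of a ball of radius $r$.

An affine subspace of dimension less than $l(n+1)$ projects into a hyperplane. Some point of the torus is therefore at distance at least $3r/4$ from it. By (11), the assumed $\varepsilon$ is at most $r/2$. This proves the lower bound, and the asymptotic formula follows from the two bounds. ∎

### A.4 Endpoint Fitting Proof

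We prove Theorem 5.1. Write $z$ for the module input and $u=\sigma(z)$. The initial state and the shift contribute to $z$ the signal

$$h(t)=b\cdot e^{-Wt}(x_0-W^{-1}c_r)+b\cdot W^{-1}c_r.$$

Let $H_0$ bound $|h|$ over all $r$, all $x_0\in\mathcal K$ and all $t\in[0,T]$.

**Step 1: A feedforward network.** Choose $d+1$ input times in $(0,T/3)$ and $d$ output times $t_1^o,\dots,t_d^o$ in $(2T/3,T)$, with all pairwise differences distinct.

A nonzero combination of $k$ distinct real exponentials has at most $k-1$ real zeros. So the vector $p$ of values of $\sigma(h)$ at the input times determines $h$. By the hypotheses on $b$, it then determines $(r,x_0)$. By compactness, every continuous function of $(r,x_0)$ is a continuous function of $p$.

For the same reason, the matrix $V=(a_ie^{-w_i(T-t_j^o)})_{i,j}$ is invertible. Put

$$\Psi=\Phi_r(x_0)-e^{-WT}x_0-W^{-1}(I-e^{-WT})c_r,\qquad y=\tfrac12\mathbf 1+L^{-1}V^{-1}\Psi,$$

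with $L$ so large that $y$ always lies in $[\frac14,\frac34]^d$. Choose the measured basal rates so that $W^{-1}(I-e^{-WT})\gamma=-\frac12LV\mathbf 1$.

Each function $\sigma^{-1}(y_j)-h(t_j^o)$ is continuous in $p$. Approximate it by a sum of polynomials in single linear forms, and approximate each of these by a staircase with small steps. Replace each step by a steep sigmoid.

Once the sigmoids are steep enough, at most one per staircase is unsaturated at any point. This remains true if arbitrary numbers in $[-H_0,H_0]$ are added to their arguments. So the approximation is uniform despite such additions.

Assign these middle units times in $(T/3,2T/3)$, keeping all pairwise differences distinct. We obtain a three-layer network

$$U_n=\sigma\Big(h(t_n)+\beta_n+\sum_{t_m<t_n}v_{nm}U_m\Big), \tag{12}$$

whose output units approximate $y$ uniformly, to any desired accuracy.

**Step 2: Running it on one module.** Give unit $n$ a time slot starting at $t_n$. Output slots have length $\eta$ and all others have length $\eta^2$.

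Let $\phi=\beta_n$ on slot $n$, and $\phi=-L'$ outside the slots. Let $k=v_{nm}/\eta^2$ on $[t_n-t_m-\eta,\ t_n-t_m+\eta]$ for each connection, and $k=0$ elsewhere. Consider

$$z(t)=h(t)+\phi(t)+\int_0^tk(t-s)\,\sigma(z(s))\,ds. \tag{13}$$

For fixed $\eta$, the activity outside the slots tends uniformly to zero as $L'\to\infty$. For small $\eta$, the distinct differences ensure that on slot $n$ the remaining integral equals $\sum_mv_{nm}\bar u_m$, where $\bar u_m$ is the mean activity on slot $m$. By induction over the layers, $\bar u_n\to U_n$ uniformly as first $L'\to\infty$ and then $\eta\to0$.

Give the measured genes output weights $La/\eta$ and input weights $b$. The activity $u$ contributes to $x(T)$ the vector

$$\frac L\eta\int_0^Te^{-W(T-t)}a\,u(t)\,dt.$$

The non-output slots contribute $O(\eta)$, so this vector tends to $LV$ applied to the outputs of (12). It can thus be made uniformly close to $LVy=\Psi+\frac12LV\mathbf 1$. The basal term cancels $\frac12LV\mathbf 1$, so the endpoint is within $\varepsilon/2$ of $\Phi_r(x_0)$. Fix such $\eta$ and $L'$.

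**Step 3: Supplying $\phi$ and $k$ by unmeasured genes.** Set $\beta=0$. Add genes with rates $w_i'$ from the admissible sequence, input weights $1$, output weights $a_i'$, initial values $x_i'$ and zero basal rates. The module input satisfies (13) with $\phi$ and $k$ replaced by

$$\tilde\phi(t)=b\cdot W^{-1}(I-e^{-Wt})\gamma+\sum_ix_i'e^{-w_i't},\qquad\tilde k(t)=\frac L\eta\,b\cdot e^{-Wt}a+\sum_ia_i'e^{-w_i't}.$$

By Lemma A.1, these can be made arbitrarily close to $\phi$ and $k$ in $L^1(0,T)$.

Let $\tilde z$ be the resulting module input, and put $\mathcal E(t)=\int_0^t|z-\tilde z|$. Since $0\le\sigma\le1$ and $|\sigma'|\le\frac14$,

$$\mathcal E(t)\le\|\phi-\tilde\phi\|_1+T\|k-\tilde k\|_1+\tfrac14\|k\|_\infty\int_0^t\mathcal E(s)\,ds.$$

By Gronwall's inequality, $\mathcal E(T)$ is arbitrarily small, uniformly in $(r,x_0)$. We can therefore keep the change in the measured endpoint below $\varepsilon/2$. The GRN on the measured genes is $(L/\eta)\,ab^\top$, as required. ∎
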